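# A Normalized Look-Ahead Method Converges Faster than Every Polynomial in All Solvable Monotone Lipschitz Variational Inequalities on $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a deterministic first-order method whose restricted gap after $T$ oracle calls is $o(\exp(-T^{c_d}/100))$, with $c_d=2^{-\mathcal O(d)}$. This holds in every monotone Lipschitz variational inequality (VI) over a closed convex subset of $\mathbb R^d$ that has a solution. The method runs in epochs, and the rate applies to the last iterate of the latest completed epoch. It normalizes the values of a penalized and regularized operator, and combines them with coefficients that depend only on $d$. It needs no line search, matrix or Lipschitz constant. In exact arithmetic, two momentum buffers suffice for a rate of the same form. For unconstrained problems that are strongly monotone modulo an unknown subspace of fixed dimension, we find an $\epsilon$-solution with a number of calls that is polylogarithmic in $1/\epsilon$ and independent of $d$.

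## 1. Introduction

Monotone variational inequalities include convex minimization and convex-concave games. Their standard solvers are the extra-gradient method (EG) [16] and optimistic gradient descent-ascent (OGDA) [19]. Both have worst-case last iterate rate $\mathcal O(1/\sqrt T)$ [7], which Golowich et al. [13] showed to be tight for EG. Two results show that more can be said once the instance is fixed.

- Tseng [23] proved that EG converges linearly under an error bound, which holds for affine operators on polyhedra.
- Antonakopoulos, Farina and Cevher [2] proved the rate $o(1/\sqrt T)$ for EG and OGDA on every fixed instance, with constant or AdaGrad-type step sizes. They proposed a further study of how fragile the uniform lower bounds are in the long run.

These two rates are far apart. Among methods that combine operator values with predetermined or AdaGrad-type weights, the best rate we know on an arbitrary fixed instance is $o(1/T)$ [21]. It is natural to suspect that a polynomial rate is the price of dropping structural assumptions.

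**Contributions.** We show that this is not so:

> *On every solvable monotone Lipschitz VI in finite dimension, normalization is the only adaptivity needed to converge faster than every polynomial.*

More precisely:

1. We define a nested look-ahead step whose progress does not deteriorate with the residual. For equations, it gives polylogarithmic complexity, with an exponent that depends only on the number of directions in which strong monotonicity fails (Theorem 2).
2. We obtain a stretched-exponential rate for the end-of-epoch iterates on arbitrary closed convex domains (Theorem 3).
3. We obtain a rate of the same form with a single-call recursion that stores a position and two momentum buffers (Theorem 4).

These results do not concern unmodified EG or OGDA, and their constants are far too large for practice. In fixed dimension, cutting-plane methods need fewer calls [1, 17], but they maintain a matrix or a polytope. Our results show that such a model of the problem is unnecessary for superpolynomial convergence.

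## 2. Problem Setup and Notation

### 2.1. The Variational Inequality Problem

Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex, with Euclidean projection $\Pi$, and fix $x_0\in\mathcal X$. We consider the problem

$$\text{find }x^*\in\mathcal X\text{ such that }\langle\mathcal A(x^*),x-x^*\rangle\ge0\text{ for all }x\in\mathcal X.\tag{VI}$$

Throughout, $\mathcal A:\mathcal X\to\mathbb R^d$ is monotone and $L$-Lipschitz with $L>0$, and a solution $x^*$ exists.

For an operator $F$ on $\mathbb R^d$, a subspace $U$ and $\mu>0$, we also use the condition

$$\langle F(z)-F(z'),z-z'\rangle\ge\mu\operatorname{dist}(z-z',U)^2\quad\text{for all }z,z'.\tag{Deg}$$

For $U=\{0\}$ this is strong monotonicity. For $U=\mathbb R^d$ it is plain monotonicity, whatever the value of $\mu$.

### 2.2. Restricted Gap Function and the Oracle Model

Let $\mathcal C\subseteq\mathcal X$ be compact and contain a solution. For $x\in\mathcal X$, the restricted gap and the tangent residual are

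$$\operatorname{Gap}_{\mathcal C}(x)=\max_{y\in\mathcal C}\langle\mathcal A(y),x-y\rangle,\qquad r(x)=\min_{\zeta\in\mathcal N_{\mathcal X}(x)}\|\mathcal A(x)+\zeta\|,$$

where $\mathcal N_{\mathcal X}$ is the normal cone. By monotonicity,

$$0\le\operatorname{Gap}_{\mathcal C}(x)\le r(x)\max_{y\in\mathcal C}\|x-y\|.\tag{1}$$

An oracle call consists of one projection and one evaluation of $\mathcal A$. Arithmetic is exact.

### 2.3. Overview of the Method

Given an operator $F$ on $\mathbb R^d$ and a floor $\tau>0$, define the normalized field

$$u(z)=\frac{F(z)}{\max\{\|F(z)\|,\tau\}}.\tag{Norm}$$

Fix a *depth* $\ell\ge1$ and put $p_\ell=(2\ell+4)8^\ell$. An integer $n$ is *admissible* if it is a power of two and $n\ge\max\{2^{20},p_\ell^2\}$.

Set $\lambda=1-1/n$. The two-step look-ahead of a map $P$ is

$$\mathsf L[P](z)=z+\lambda\big(P(P(z))-z\big),$$

and $\mathsf L^J$ denotes this operation applied $J$ times.

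The step of level $0$ and length $s$ is $S_0^s(z)=z-su(z)$. The step of level $k+1$ starts from $z_0=z$, runs $n+1$ *stages* with decreasing lengths, and then extrapolates:

$$\begin{aligned}z_{i+1}&=\mathsf L^{J_k}[S_k^{s_i}](z_i),\qquad s_i=\frac{2^{-i}s}{4m_k},\qquad i=0,\dots,n,\\ S_{k+1}^s(z)&=z+\sum_{i=0}^n(1+2^i\xi_k)(z_{i+1}-z_i).\end{aligned}\tag{Nest}$$

Here $J_k=\log_2m_k$. The parameters are given by $\sigma_k=n^{-4(\ell-k)}$, $\kappa_0=n^{4\ell}$, $\theta_0=1$ and, for $0\le k<\ell$,

$$\begin{gathered}M_k=\frac{n^{4\ell+3}}{\theta_k^2},\qquad m_k=\frac{nM_k^2}{\kappa_k},\q\alpha_k=\frac{M_k}{4m_k},\\ \xi_k=\sigma_k\alpha_k^2,\qquad\kappa_{k+1}=\frac{\alpha_k^2}{4n^2},\qquad\theta_{k+1}=\frac{\xi_k\alpha_k}{2n}.\end{gathered}\tag{2}$$

As in EG, the base state $z$ is updated with operator values collected at other points. We call these query points the *leading states*. Their weights are positive and predetermined.

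Each ingredient has one role. Decreasing lengths bring the state to the bottom of a narrow ravine. Extrapolation magnifies the small motion along the ravine found there. Look-ahead turns any substantial motion, including rotation, into progress toward the solution.

## 3. Superpolynomial Rates for Last Iterate Convergence

The usual analysis of EG decreases the squared distance to a solution by a multiple of the squared residual. The decrease for (Nest) does not involve the residual.

**Proposition 1.** *Let $n$ be admissible. Assume that $F$ is $K$-Lipschitz, has a zero $z^*$, and satisfies (Deg) with $\dim U<\ell$ and $\mu\ge K/n$. If $sK\le2^n\tau$ and $\|F\|\ge\tau$ at every leading state of $S_\ell^s(z)$, then*

$$\|S_\ell^s(z)-z^*\|^2\le\|z-z^*\|^2-\kappa_\ell s^2.$$

For fixed $\ell$, both $1/\kappa_\ell$ and the cost of the step are polynomial in $n$, while $\tau$ may be exponentially small in $n$.

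### 3.1. Monotone Equations with a Constant Step Length

**Theorem 2.** *Assume that $\mathcal X=\mathbb R^d$ and that $\mathcal A$ satisfies (Deg) with $\dim U<\ell$. Let $n\ge L/\mu$ be admissible, and let $D>0$ satisfy $D\ge\|x_0-x^*\|$. Iterate $S_\ell^D$ from $x_0$ with $u=\mathcal A/\|\mathcal A\|$, stopping if a zero is queried. Then one of the first $n^{p_\ell}$ leading states $y$ satisfies*

$$\|\mathcal A(y)\|\le2^{-n}LD.$$

Thus residual $\epsilon\le LD/2$ is reached within $\mathcal O_\ell\big((L/\mu+\log(LD/\epsilon))^{p_\ell}\big)$ calls. This bound does not involve $d$, and the method is not given $U$. Every monotone Lipschitz equation is covered by $U=\mathbb R^d$, $\ell=d+1$ and $\mu=L$.

### 3.2. Last Iterate in Variational Inequalities

For admissible $n$, set $\epsilon=2^{-n/16}$. *Epoch $n$* uses (Norm) with

$$F(z)=\mathcal A(\Pi z)+\epsilon^{-4}(z-\Pi z)+\epsilon^2(z-x_0),\qquad\tau=\epsilon^8.\tag{3}$$

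It performs the updates

$$z^{(t+1)}=S_\ell^{s^{(t)}}(z^{(t)}),\qquad s^{(t)}=\epsilon^{-1}(1-\kappa_\ell/32)^t,$$

for all $t\ge0$ with $s^{(t)}>\epsilon^5$. Its *last iterate* is the projection of its final state onto $\mathcal X$.

**Theorem 3.** *Let $\ell>d$.*

1. *Assume that $L$, $\|\mathcal A(x^*)\|$, $\|x_0-x^*\|$ and $2\|z^{(0)}-x_0\|$ are at most $2^{n/16}$. Then epoch $n$ makes at most $n^{p_\ell}$ oracle calls, and its last iterate $x$ satisfies*
$$r(x)\le14\cdot2^{-n/16},\qquad\|x-x_0\|\le3\|x_0-x^*\|+1.$$
2. *Start from $x_0$ and run all admissible epochs in increasing order, each from the final state of the previous one. Let $x^{(T)}$ be the last iterate of the latest epoch completed within $T$ calls. Then, on every instance,*
$$\lim_{T\to\infty}e^{T^{1/p_\ell}/100}\,r(x^{(T)})=\lim_{T\to\infty}e^{T^{1/p_\ell}/100}\operatorname{Gap}_{\mathcal C}(x^{(T)})=0.$$

### 3.3. Last Iterate with Two Momentum Buffers

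The nested method stores a base point for every unfinished look-ahead. Consider instead the three-vector recursion

$$\begin{aligned}a^{(t+1)}&=\beta_ta^{(t)}+\gamma_tu(z^{(t)}),\qquad b^{(t+1)}=\beta'_tb^{(t)}+\gamma'_tu(z^{(t)}),\\ z^{(t+1)}&=z^{(t)}+\eta_ta^{(t+1)}+\eta'_tb^{(t+1)}.\end{aligned}\tag{Mom}$$

Unconstrained EG and OGDA applied to $u$ are special cases.

**Theorem 4.** *Let $\ell>d$. Epoch $n$ can be replaced by at most $n^{4p_\ell}$ steps of (Mom), with the same field $u$ and with real coefficients depending only on $n$ and $\ell$. After this replacement, both parts of Theorem 3 hold with $4p_\ell$ in place of $p_\ell$.*

These coefficients take both signs and vary over an enormous range. We make no claim of numerical stability.

The proofs are in Appendices D and E. Their main step is an induction that gains one dimension of $U$ at each level of nesting.

## 4. Conclusions

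On every fixed solvable monotone Lipschitz VI in finite dimension, a predetermined linear recursion fed with normalized values eventually beats every polynomial rate. We leave open whether one momentum buffer suffices, and whether $p_\ell$ can be made linear in $\ell$.

## Appendix A. Further Related Work

Shen and Kılınç-Karzan [22] give last iterate guarantees for parameter-free EG. Wu et al. [24] accelerate EG on unconstrained biaffine problems by scheduling its step sizes. Without an error bound, their rates are polynomial.

The closest precedents concern minimization. Kelner et al. [15] interleave long and short steps recursively, for sums of well-conditioned functions on unknown orthogonal subspaces. Davis et al. [9] obtain local, nearly linear convergence under fourth-order growth. Blanchard et al. [5] use an induction on dimension to build adaptive cutting-plane methods with little memory. Our setting allows rotation and assumes no decomposition or growth condition. We know of no earlier polylogarithmic bound independent of $d$ for nonlinear operators satisfying (Deg) with an unknown $U$.

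Several ingredients are classical:

- Extrapolation along a ravine goes back to [11].
- Normalized steps with geometrically decreasing lengths are studied in [12].
- Look-ahead is from [25], and its nested use in games is from [8].
- The dyadic estimate in Lemma 8 is the Rademacher–Menshov argument.
- The operator (3) is a regularized normal map [20].
- Appendix E adapts reversible and catalytic computation [3, 4, 6] to Lipschitz oracles.

## Appendix B. Preliminaries

We use two standard facts [10, 14]. If $F$ is continuous on a closed ball, then some $w$ in the ball satisfies $\langle F(w),y-w\rangle\ge0$ for every $y$ in the ball. A continuous strongly monotone operator on $\mathbb R^d$ has a unique zero.

Write $N=\prod_{k<\ell}(n+1)m_k$ for the number of oracle calls made by $S_\ell^s$, and put $H=n^2/\kappa_\ell$.

**Lemma 5.** *For admissible $n$, all parameters in (2) are powers of two, and for $k<\ell$,*

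$$\theta_k\le1,\quad\kappa_k\le n^{4\ell},\quad m_k\ge n^4M_k,\quad\alpha_k,\xi_k,\kappa_{k+1}\le n^{-4},\quad J_k\le n/2.$$

*Moreover, $\lambda^{J_k}\ge1/2$, $8^\ell\le n$ and $NH\le n^{p_\ell}$.*

**Proof.** The claim about powers of two and the first four bounds follow from (2) by induction. Also,

$$\alpha_0^{-1}=4n^4,\qquad\alpha_{k+1}^{-1}=\frac{64n^{4\ell+8}}{\sigma_k^2\alpha_k^8}\le n^{12\ell+9}\alpha_k^{-8}.$$

Hence $q_k=\log_n(1/\alpha_k)$ satisfies $q_k+2\ell+2\le8^k(2\ell+7)$. Since $m_k=\kappa_k/(16n\alpha_k^2)$,

$$(n+1)m_k\le n^{4\ell+2q_k}\le n^{8^k(4\ell+14)},\qquad H\le n^{5+2q_{\ell-1}}\le n^{8^{\ell-1}(4\ell+14)}.$$

Therefore $\log_n(NH)\le(\tfrac17+\tfrac18)(4\ell+14)8^\ell\le p_\ell$. Admissibility gives $8^\ell\le n$ and $J_k\le p_\ell\log_2n\le n/2$. Finally, $\lambda^{J_k}\ge1-J_k/n\ge1/2$. ■

**Lemma 6.** *Assume that $L$, $\|\mathcal A(x^*)\|$ and $\|x_0-x^*\|$ are at most $1/\epsilon$. Then $F$ in (3) is $2\epsilon^{-4}$-Lipschitz and $\epsilon^2/2$-strongly monotone. Its zero satisfies*

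$$\|z^*-x_0\|\le3\|x^*-x_0\|+3\epsilon^3.$$

*If $\|z-z^*\|\le5\epsilon^5$, then $r(\Pi z)\le14\epsilon$ and $\|\Pi z-x_0\|\le3\|x^*-x_0\|+1$.*

**Proof.** Both $\Pi$ and $\mathrm{Id}-\Pi$ are firmly nonexpansive, which gives the Lipschitz bound. Put $\Delta=z-z'$ and $v=\Delta-(\Pi z-\Pi z')$. Monotonicity of $\mathcal A$ and firm nonexpansiveness give

$$\langle F(z)-F(z'),\Delta\rangle\ge-L\|\Delta\|\|v\|+\epsilon^{-4}\|v\|^2+\epsilon^2\|\Delta\|^2\ge\tfrac34\epsilon^2\|\Delta\|^2.$$

The point $\hat z=x^*-\epsilon^4\mathcal A(x^*)$ projects onto $x^*$, so $F(\hat z)=\epsilon^2(\hat z-x_0)$. Strong monotonicity gives $\|z^*-\hat z\|\le2\|\hat z-x_0\|$, and the bound on $z^*$ follows.

Finally, $z-\Pi z\in\mathcal N_{\mathcal X}(\Pi z)$, so

$$r(\Pi z)\le\|F(z)\|+\epsilon^2\|z-x_0\|\le10\epsilon+4\epsilon.$$

The last claim follows from $\|\Pi z-x_0\|\le\|z-x_0\|$. ■

## Appendix C. On the Lower Bounds

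The lower bound of [13] concerns stationary linear iterative methods, and the $\Omega(1/T)$ bound of [18] needs a dimension that grows with $T$. Neither applies here. Without normalization, however, no bound like Theorem 3(1) is possible, even on the line.

**Proposition 7.** *Let $\mathcal X=\mathbb R$ and $x_0=0$. Consider a method with $T$ calls whose queries and output are predetermined linear combinations of earlier queries and unnormalized operator values. For some $c\in(0,1]$, its output on $\mathcal A(x)=c(x-1)$ has residual at least $1/(2(T+1)^2)$.*

**Proof.** By induction, the output $x(c)$ is a polynomial of degree at most $T$ with $x(0)=0$. Thus $f(c)=c(x(c)-1)$ has degree at most $T+1$, $f(0)=0$ and $f'(0)=-1$. Markov's inequality on $[0,1]$ states that $\max|f'|\le2(\deg f)^2\max|f|$, which gives the claim. ■

## Appendix D. Analysis

### D.1. General Energy Identities

Each map in (Nest) sends its input $z$ to

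$$z^+=z-\int u(y)\,d\nu(y),$$

where $\nu$ is the finite positive measure recording the leading states and their weights. Write $|\nu|$ for its mass. Define the *surplus* $Q$ and, for a subspace $V$ with orthogonal projection $\Pi_V$, the *motion along $V$*:

$$Q=2\int\langle u(y),z-y\rangle\,d\nu-\Big\|\int u\,d\nu\Big\|^2,\qquad E_V=\int\|\Pi_Vu\|\,d\nu.$$

Expanding the square gives, for every $w\in\mathbb R^d$,

$$\|z^+-w\|^2=\|z-w\|^2-2\int\langle u(y),y-w\rangle\,d\nu-Q.\tag{4}$$

Under composition of maps, the measures add. By (4), so do the surpluses.

We view an evaluation of $\mathsf L^J[P]$ as a full binary tree. A *node* of height $j$ is a call of $\mathsf L^j[P]$, and the *leaves* are the $2^J$ calls of $P$.

**Lemma 8.** *Let $1\le J\le n/2$, and assume that $P$ moves each point by at most $t$. The evaluation of $\mathsf L^J[P](z)$ has the following properties.*

1. *The measure of a node of height $j$ is $\lambda^j$ times the sum of the measures of its leaves. Its output lies in the convex hull of their inputs and outputs.*
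2. *The input of each leaf is obtained from $z$ by executing at most $J$ nodes of distinct heights. Their leaves are exactly the earlier leaves.*
3. *If some leaf has its input at distance $\rho$ from $z$, then*
$$Q\ge\lambda^J\sum_{\rm leaves}Q_{\rm leaf}+\frac{\max\{\rho-t,0\}^2}{n^2}.$$

**Proof.** The first claim follows by induction on $j$. For the second, take the left siblings along the path from the root to the leaf.

For the third, consider a node with displacement $\Delta$ whose children have surpluses $Q'$ and $Q''$. By (4) and the formula for the squared norm of a convex combination, its surplus is

$$\lambda(Q'+Q'')+\frac{1-\lambda}{\lambda}\|\Delta\|^2.$$

Unrolling this identity and using $\lambda^J\ge1/2$, we get

$$Q\ge\lambda^J\sum_{\rm leaves}Q_{\rm leaf}+\frac1{2n}\sum_{\rm internal\ nodes}\|\Delta\|^2.$$

At most one of the nodes in the second claim is a leaf. The displacements of the others therefore have total length at least $\rho-t$. Apply Cauchy–Schwarz and $J\le n/2$. ■

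### D.2. The Induction on Dimension

Call an evaluation of $S_k^s$ *regular* if $sK\le2^n\tau$ and $\|F\|\ge\tau$ at all its leading states. In that case $u=F/\|F\|$ at these states, and all its subcalls are regular.

**Proposition 9.** *Assume that $F$ is $K$-Lipschitz and satisfies (Deg) with $\mu\ge K/n$. For $0\le k\le\ell$, each evaluation of $S_k^s(z)$ has the following properties.*

- *(a) We have $8^{-k}s\le|\nu|\le s$. All leading states lie within $s$ of $z$, and the first one is $z$.*
- *(b) We have $Q\ge-\sigma_k\kappa_ks^2$.*
- *(c) If the evaluation is regular and $V\subseteq U$ is a subspace with $\dim U-\dim V<k$, then*
$$Q\ge\kappa_ks^2\qquad\text{or}\qquad E_V\ge\theta_ks.$$

*Parts (a) and (b) hold for any field with $\|u\|\le1$.*

**Proof.** For $k=0$, the measure has mass $s$ at $z$, and $Q=-s^2\|u(z)\|^2$. This gives (a) and, since $\sigma_0\kappa_0=1$, also (b). Part (c) is vacuous.

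Assume the proposition at level $k<\ell$ and consider $S_{k+1}^s(z)$. We drop the subscript $k$ from the parameters. Let $\nu_i$ and $Q_i$ be the measure and surplus of stage $i$, and put

$$R_i=Ms_i=2^{-i}\alpha s.$$

Call stage $i$ *quiet* if the inputs of all its leaves lie within $R_i$ of $z_i$. By (a) and Lemma 8(1), its leading states and its output then lie within $R_i+s_i$ of $z_i$.

**Step 1: proof of (a).** Lemma 8(1) gives

$$\tfrac12\,8^{-k}ms_i\le|\nu_i|\le ms_i=2^{-i}s/4.\tag{5}$$

We have $\nu=\nu^\circ+\nu'$, where $\nu^\circ=\sum_i\nu_i$ and $\nu'=\xi\sum_i2^i\nu_i$. Hence

$$8^{-k-1}s\le|\nu^\circ|\le s/2,\qquad|\nu'|\le\xi ns/2\le s/2.$$

By Lemma 8(1)–(2), the leading states of stage $i$ lie within $ms_i$ of $z_i$. Summing over stages, they all lie within $s/2$ of $z$. This proves (a).

**Step 2: proof of (b), and reduction of (c).** The measure $\nu^\circ$ belongs to the composition of the stages, so its surplus is $\sum_iQ_i$. By the definition of $Q$ and Step 1, adding $\nu'$ lowers the surplus by at most

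$$4s|\nu'|\le2n\sigma\alpha^2s^2.$$

Lemma 8(3) and (b) at level $k$ give $Q_i\ge-m\sigma\kappa s_i^2=-n\sigma R_i^2$. Therefore

$$Q\ge-4n\sigma\alpha^2s^2=-16n^3\sigma\kappa_{k+1}s^2\ge-\sigma_{k+1}\kappa_{k+1}s^2,\tag{6}$$

which is (b).

From now on, assume regularity and fix $V\subseteq U$ with $\dim U-\dim V\le k$.

If stage $0$ is not quiet, Lemma 8(3) adds at least $(R_0-s_0)^2/n^2\ge2\kappa_{k+1}s^2$ to (6). Since $\sigma_{k+1}\le1$, the first alternative in (c) holds.

Let $\mathcal E_i$ be the sum of $E_V$ over the leaves of stage $i$. If $\mathcal E_i\ge R_i/n$ for some $i$, then

$$E_V\ge2^i\xi\lambda^J\mathcal E_i\ge\frac{\xi\alpha s}{2n}=\theta_{k+1}s,$$

and the second alternative holds. It remains to rule out the following case:

$$\text{stage }0\text{ is quiet, and }\mathcal E_i<R_i/n\text{ for all }i.\tag{7}$$

We show that stage $n$ cannot be quiet, although (7) forces every stage to be quiet.

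**Step 3: a quiet stage starts where $F$ is small.** We claim that

$$\text{stage }i\text{ is quiet}\quad\Longrightarrow\quad\|F(z_i)\|\le8KR_i.\tag{8}$$

Otherwise, each leading state $y$ of the stage has $\|F(y)-F(z_i)\|\le2KR_i\le\|F(z_i)\|/4$. Hence $\langle u(y),u(z_i)\rangle\ge1/2$. By (5) and Lemma 5,

$$\|z_{i+1}-z_i\|\ge\frac{|\nu_i|}2\ge\frac{mR_i}{4nM}>2R_i,$$

which contradicts quietness.

The point $z_n$ is a leading state, so $\|F(z_n)\|\ge\tau\ge2^{-n}sK>8KR_n$. By (8), stage $n$ is not quiet.

**Step 4: a leaf contracts the directions orthogonal to $V$.** Let stage $i<n$ be quiet and write $R=R_i$. Let $w$ solve the VI for $F$ on the ball of radius $3R$ about $z_i$. By (Deg) and (8), every $y$ in this ball satisfies

$$\langle F(y),y-w\rangle\ge\frac Kn\operatorname{dist}(y-w,U)^2,\qquad\|F(y)\|\le11KR.\tag{9}$$

Define the convex functions

$$\Psi(x)=\operatorname{dist}(x-w,V)^2,\qquad\Phi(x)=\max\{\Psi(x)-R^2/400,\,0\}.$$

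Consider a leaf of stage $i$ or $i+1$ whose input $x$ satisfies $\|x-z_i\|\le2R$. Let $t\le R/M$ be its length and $x^+$ its output. Within this step, $\nu$, $Q$ and $E=E_V$ refer to this leaf. We claim that

$$\Phi(x^+)\le\Big(1-\frac{\kappa t^2}{25R^2}\Big)\Phi(x)+30RE.\tag{10}$$

If $\Psi(x)\le(R/40)^2$, then $\Psi(x^+)\le(R/40+t)^2\le R^2/400$, and (10) holds. So assume that $\Psi(x)>(R/40)^2$.

The leading states of the leaf lie in the ball. Hence the integrand of $I=\int\langle u(y),y-w\rangle\,d\nu$ is nonnegative. Since $\|x-w\|\le5R$ and $\|\Pi_V(x^+-x)\|\le E$, identity (4) gives

$$\Psi(x^+)\le\Psi(x)-2I-Q+10RE.\tag{11}$$

We now prove that

$$2I+Q\ge\kappa t^2-20RE.\tag{12}$$

By (b) at level $k$, we have $Q\ge-\kappa t^2$. Decompose orthogonally

$$x-w=\Pi_V(x-w)+h+v,\qquad h\in U\cap V^\perp,\quad v\in U^\perp.$$

*Case 1: $\|v\|>\theta R/100$.* Since $t\le\theta R/200$, every leading state has $\operatorname{dist}(y-w,U)\ge\theta R/200$. By (9),

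$$\langle u(y),y-w\rangle\ge\frac{\theta^2R}{440000\,n}\ge\frac{\theta^2R}{n^2}.$$

Also $|\nu|\ge8^{-k}t\ge t/n$. Thus $I\ge\theta^2Mt^2/n^3=n^{4\ell}t^2\ge\kappa t^2$, which gives (12).

*Case 2: $\|v\|\le\theta R/100$.* Since $\Psi(x)=\|h\|^2+\|v\|^2$, we have $R/50\le\|h\|\le5R$. The subspace $V'=V+\mathbb Rh\subseteq U$ satisfies $\dim U-\dim V'<k$, so (c) at level $k$ applies to it.

If $Q\ge\kappa t^2$, then (12) follows from $I\ge0$. Otherwise $E_{V'}\ge\theta t$. The integrand of $I$ equals its own absolute value, so

$$\begin{aligned}\langle u(y),y-w\rangle&\ge|\langle u(y),h\rangle|-5R\|\Pi_Vu(y)\|-\|v\|-t\\&\ge\|h\|\,\|\Pi_{V'}u(y)\|-10R\|\Pi_Vu(y)\|-\|v\|-t.\end{aligned}$$

Integrating, and using $|\nu|\le t$ and $\theta R\ge n^{4\ell+3}t$, we get

$$I\ge\theta Rt/100-t^2-10RE\ge\kappa t^2-10RE.$$

This proves (12).

Together, (11) and (12) give $\Psi(x^+)\le\Psi(x)-\kappa t^2+30RE$. Since $\Phi(x)\le25R^2$, inequality (10) follows.

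**Step 5: under (7), quietness passes from stage $i$ to stage $i+1$.** Every leaf of stage $i$ satisfies (10) with factor $1-g_0$, where

$$g_0=\frac{\kappa}{25M^2}=\frac n{25m}\in(0,1).$$

By convexity of $\Phi$, each node of height $j$ in this stage satisfies

$$\Phi(\text{output})\le(1-g_j)\Phi(\text{input})+30R\sum_{\text{its leaves}}E_V,\qquad g_{j+1}=\lambda g_j(2-g_j).\tag{13}$$

Since $0<g_j\le1$, we have $1/g_{j+1}\le(1/g_j+1)/(2\lambda)$. Therefore

$$\frac1{g_J}\le\frac2{mg_0}+\frac1{2\lambda-1}\le1+\frac{53}n.$$

In particular, $1-g_J\le53/n$. As $\Phi(z_i)\le9R^2$, relations (7) and (13) give $\Phi(z_{i+1})\le507R^2/n$.

Now take the leaves of stage $i+1$ in order. Suppose that all leaves before a given one have inputs within $R/2$ of $z_{i+1}$. These inputs lie within $R+s_i+R/2\le2R$ of $z_i$, so those leaves satisfy (10). Nodes made of them therefore satisfy the inequality in (13) with $g_j=0$.

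Let $x$ be the input of the given leaf. By Lemma 8(2) and (7),

$$\Phi(x)\le\Phi(z_{i+1})+30R\,\mathcal E_{i+1}\le522R^2/n\le R^2/400.$$

Thus both $\Psi(x)$ and $\Psi(z_{i+1})$ are at most $R^2/200$. The component of $x-z_{i+1}$ orthogonal to $V$ then has norm at most $R/7$. By Lemma 8(1)–(2), its component in $V$ has norm at most $\mathcal E_{i+1}\le R/n$. Hence $\|x-z_{i+1}\|\le R/2=R_{i+1}$.

By induction over its leaves, stage $i+1$ is quiet. So (7) makes stage $n$ quiet, contrary to Step 3. This proves (c). ■

**Proof of Proposition 1.** Apply Proposition 9(c) with $k=\ell$ and $V=\{0\}$. Since $E_V=0$, we have $Q\ge\kappa_\ell s^2$. Now use (4) with $w=z^*$, for which the integrand is nonnegative by monotonicity. ■

### D.3. Constant Step Length

**Proof of Theorem 2.** Set $F=\mathcal A$, $K=L$ and $\tau=2^{-n}LD$. The first $H$ steps make $NH\le n^{p_\ell}$ calls. Suppose that all their leading states have $\|\mathcal A\|>\tau$. The run then coincides with the run that uses (Norm), and Proposition 1 applies to every step. The final squared distance to $x^*$ is at most

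$$D^2-H\kappa_\ell D^2=(1-n^2)D^2<0,$$

a contradiction. ■

### D.4. Decreasing Step Lengths

**Proof of Theorem 3.** *Part 1.* The epoch has at most $1+(192/\kappa_\ell)\ln(1/\epsilon)\le H$ steps, and hence at most $n^{p_\ell}$ calls. Let $z^*$ be the zero of (3). We prove by induction that

$$\|z^{(t)}-z^*\|\le4s^{(t)}.\tag{14}$$

Lemma 6 gives this for $t=0$. Assume it at time $t$ and write $s=s^{(t)}$.

If $\|z^{(t)}-z^*\|\le2s$, then Proposition 9(a) gives $\|z^{(t+1)}-z^*\|\le3s\le4s^{(t+1)}$.

Otherwise, every leading state is farther than $s>\epsilon^5$ from $z^*$, so $\|F\|\ge\epsilon^7/2\ge\tau$ there. With $K=2\epsilon^{-4}$, we also have $sK\le2\epsilon^{-5}\le2^n\tau$. Proposition 1 with $U=\mathbb R^d$ gives

$$\|z^{(t+1)}-z^*\|^2\le(16-\kappa_\ell)s^2\le16\big(s^{(t+1)}\big)^2.$$

This proves (14). The final state is therefore within $4\epsilon^5$ of $z^*$, and Lemma 6 gives both bounds.

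*Part 2.* On any instance, Proposition 9(a) shows that epoch $n$ moves the state by at most $n^{p_\ell}2^{n/16}$. Successive admissible values double. Hence epoch $n$ starts within $n^{p_\ell}2^{n/32}$ of $x_0$, and Part 1 applies for all large $n$.

If $n$ is the latest epoch completed within $T$ calls, then $T<2(2n)^{p_\ell}\le(4n)^{p_\ell}$. So, for all large $T$,

$$r(x^{(T)})\le14\cdot2^{-T^{1/p_\ell}/64}.$$

Since $(\ln2)/64>1/100$, the first limit follows. The sequence $x^{(T)}$ is bounded by Part 1, so (1) gives the second. ■

## Appendix E. Auxiliary Lemma: Two Buffers Suffice

Fix an epoch. Let $\mathcal U$ be the class of $2\epsilon^{-12}$-Lipschitz fields with $\|u\|\le1$. The field (Norm) is the projection of $F/\tau$ onto the unit ball. It therefore belongs to $\mathcal U$ whenever $L\le1/\epsilon$.

An *expression* is a map built from $u$ by finitely many linear combinations with fixed coefficients and substitutions

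$$(\psi_1,\psi_2)\mapsto\psi_2\circ(\mathrm{Id}+\psi_1).$$

Each expression is bounded and Lipschitz, uniformly over $u\in\mathcal U$.

Say that $\psi$ has *cost at most $C$* if, for all $c\in\mathbb R$ and $B,\omega>0$, some fixed list of at most $C$ steps of (Mom) has the following effect. For every $u\in\mathcal U$, it sends every state $(z,a,b)$ with $\|a\|,\|b\|\le B$ to within $\omega$ of

$$(z,\ a+c\psi(z),\ b).$$

By symmetry, the roles of the two buffers can be exchanged.

**Lemma 10.** *The expression $u$ has cost at most $1$. If $\psi_1$ and $\psi_2$ have costs at most $C_1$ and $C_2$, then their linear combinations have cost at most $C_1+C_2$, and $\psi_2\circ(\mathrm{Id}+\psi_1)$ has cost at most $2C_1+C_2+4$.*

**Proof.** The first claim is immediate. For the substitution, take $\delta>0$ and perform, in order,

$$\begin{gathered}b\leftarrow\delta b,\qquad b\leftarrow b+\psi_1(z),\qquad z\leftarrow z+b,\qquad a\leftarrow a+c\psi_2(z),\\ z\leftarrow z-b,\qquad b\leftarrow b-\psi_1(z),\qquad b\leftarrow b/\delta.\end{gathered}$$

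These operations send $(z,a,b)$ exactly to

$$\big(z,\ a+c\psi_2(z+\psi_1(z)+\delta b),\ b\big).$$

Fix $\delta$ so small that this is within $\omega/2$ of the desired state, uniformly over $\mathcal U$ and $\|b\|\le B$.

Four of the seven operations are single steps of (Mom). All seven are Lipschitz and keep bounded buffers bounded, uniformly over $\mathcal U$ and $z$. Replacing the other three by sufficiently accurate lists therefore changes the result by at most $\omega/2$.

Linear combinations follow in the same way by concatenating two lists. ■

**Proof of Theorem 4.** Define the cost of a map $P$ as that of its displacement $\psi_P=P-\mathrm{Id}$. We have

$$\psi_{P'\circ P}=\psi_P+\psi_{P'}\circ(\mathrm{Id}+\psi_P).$$

By Lemma 10, composing two maps of cost at most $C\ge1$ costs at most $4C+4\le8C$. By repeated halving, composing $j$ such maps costs at most $8j^3C$.

Suppose that the steps of level $k$ have cost at most $C_k$, with $C_0=1$. Since $\psi_{\mathsf L[P]}=\lambda\psi_{P\circ P}$, a stage costs at most $8^{J_k}C_k=m_k^3C_k$. The displacement of $S_{k+1}^s$ is a linear combination of the $n+1$ displacements $z_{i+1}-z$. Each of these comes from a composition of at most $n+1$ stages. So the steps of level $k+1$ cost at most

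$$8(n+1)^4m_k^3C_k\le\big((n+1)m_k\big)^4C_k.$$

Thus $S_\ell^s$ costs at most $N^4$, and the whole epoch costs at most $8H^3N^4$.

Now clear the buffers, run a list for the epoch's displacement with $c=1$ and $\omega=\epsilon^5/2$, and perform $z\leftarrow z+a$. This takes at most

$$8H^3N^4+2\le(NH)^4\le n^{4p_\ell}$$

steps. When $L\le1/\epsilon$, it ends within $\epsilon^5$ of the final state of the nested epoch. Under the assumptions of Theorem 3(1), it therefore ends within $5\epsilon^5$ of $z^*$, and Lemma 6 gives the same two bounds.

On a fixed instance, $L\le1/\epsilon$ holds in all but finitely many epochs. Those exceptional epochs contribute a fixed displacement. Each later epoch $n$ moves the state by at most $n^{p_\ell}2^{n/16}+1$. The proof of Theorem 3(2) then applies, with $4p_\ell$ in the count of oracle calls. ■
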